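\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Competing with the Best Polyhedral Conformal Set:\\
Algorithms and Lower Bounds\\ for Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

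\begin{document}
\maketitle

\begin{abstract}
Decision-aware conformal prediction shapes an uncertainty set so that the robust decisions it induces are cheap. The training problem is nonconvex, and it has been unclear how close an efficient method can come to the best shape. We study this question for sets in $\R^d$ that consist of a prediction plus a fixed shape. We measure a set by its expected robust cost above the nominal cost, and compare it with the best $K$-facet polyhedron having the target coverage. We first show that optimizing the facets is intractable. With standard Gaussian residuals, linear costs and $K=4d$, no polynomial-time algorithm that returns $O(K)$ facets achieves a factor $d^{1/2-\gamma}$, for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A box that ignores the decision problem already achieves $O(\sqrt{d\log d})$. We then get past this barrier by learning a convex polynomial score of degree $p$ from the worst-case scenarios of a robust solver. Coverage is distribution-free. For tractable Lipschitz convex--concave costs and centered, whitened log-concave residuals, the method achieves a factor $O(pK^{1/p})$ in time $d^{O(p)}$, up to any fixed additive error and with no assumption on the contexts. For Gaussian residuals it achieves any factor $t$ above a fixed constant in time $d^{O(1+\log K/\log t)}$. This exponent is optimal up to a constant among statistical query algorithms, whatever convex set they return, for $4d\le K\le e^{d^c}$ and $t\le d^c$.
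\end{abstract}

\section{Introduction}

Robust optimization (RO) protects a decision against every outcome in an uncertainty set \citep{bental2009}. One set often serves many decisions. A system operator solves a new dispatch problem around each day's forecast, and a risk office gives the same stress region to all of its portfolios. Conformal prediction can calibrate a set of any shape to a prescribed coverage \citep{vovk2005,johnstone2021}. The shape then determines how much the protection costs.

This has led to methods that learn the shape from the downstream cost. \citet{chen2026} give a particularly clean formulation: among polyhedra with $K$ facets that cover the prediction residual with probability $1-\alpha$, find one with the smallest average robust cost. They train it with a nonconvex mixed-integer program or a subgradient surrogate. Their suboptimality bound has two statistical terms, which vanish with more data, and an optimization tolerance, which is assumed. Whether the best geometry can actually be found therefore remains open.

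The question matters most in high dimension. For standard Gaussian residuals in $\R^d$, a calibrated ball has radius of order $\sqrt d$, while a facet that protects a single linear decision can sit at constant distance from the origin. A well-chosen shape can thus be cheaper by a factor of order $\sqrt d$. To our knowledge, no polynomial-time method was known to guarantee a better ratio than this against the best polyhedron.

In this paper we determine how much of that factor can be recovered in a given amount of time. There are three main results.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Optimizing the facets is hard} (Theorem~\ref{thm:proper}). Take known Gaussian residuals, linear costs and $K=4d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method that returns $O(K)$ facets improves on the worst-case ratio of a Bonferroni box by any power of $d$.
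\item \emph{Competing with them is possible} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). A perceptron-type method learns a convex polynomial score whose conformal set competes with a dilation of every valid $K$-facet polyhedron. The dilation is of order $K^{1/p}$ times a one-dimensional moment ratio. The general guarantee holds for any Lipschitz cost whose robust problem can be solved by scenario generation, with $K$ multiplied by the number of scenarios.
\item \emph{The trade-off with time is optimal} (Theorem~\ref{thm:sq}). For Gaussian residuals and convex--concave costs, achieving ratio $t$ has statistical query complexity $d^{\Theta(\log K/\log t)}$, in the range $t_0\le t\le d^c$ and $4d\le K\le e^{d^c}$.
\end{enumerate}
Table~\ref{tab:summary} specializes these results to $K=4d$, a scaling used in the experiments of \citet{chen2026}.

\begin{table}[ht]
\centering\small
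\caption{Ratio to the best $4d$-facet polyhedron, for standard Gaussian residuals and Lipschitz convex--concave costs. Here $\gamma>0$ is any small constant. In the last two rows the exponent of the running time is optimal up to a constant factor.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Output & Time & Ratio & Lower bound\\
\midrule
$O(d)$ facets & polynomial & $O(\sqrt{d\log d})$ & ratio $d^{1/2-\gamma}$, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$\\
Any convex set & $d^{O(1/\gamma)}$ & $d^{\gamma}$ & statistical query cost $d^{\Omega(1/\gamma)}$\\
Any convex set & $d^{O(\log d)}$ & $O(1)$ & statistical query cost $d^{\Omega(\log d)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Our benchmark is that of \citet{chen2026}, and the practice of learning a shape before calibrating its size appears in \citet{hong2021}. Other decision-aware methods differentiate through the robust problem \citep{wang2026,chenreddy2024,yeh2024} or select from a finite library \citep{bao2025}. They give no global approximation guarantee over a continuous family of polyhedra. \citet{chumpitaz2026} obtain a tight $1-1/e$ guarantee for selecting directions from a given dictionary under a surrogate objective, whereas our directions are unknown. \citet{gao2025a,gao2025b} develop approximation algorithms for confidence sets of small \emph{volume}, with balls and ellipsoids as benchmarks, and also benefit from leaving the benchmark class. Appendix~\ref{app:related} discusses further work and the origins of our tools.

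\section{Problem Setup and Preliminaries}

Let $X$ be a context, $Y\in\R^d$ an outcome with $d\ge2$, and $\hat f$ a fixed predictor. The residual $\xi\coloneqq Y-\hat f(X)$ may depend on $X$. Observations are i.i.d. We fix $\alpha\in(0,1/4]$, and unspecified constants may depend on $\alpha$. We write $|\cdot|$ for the Euclidean norm and $\Ball$ for its unit ball.

A shape $C\subseteq\R^d$ gives the uncertainty set $\hat f(x)+C$. For a decision set $\mathcal Z$ and a cost $g(z,y)$, its \emph{premium} is the robust cost in excess of the nominal cost:
\begin{equation}\label{eq:premium}
\Pi_x(C)\coloneqq\inf_{z\in\mathcal Z}\sup_{u\in C}g\bigl(z,\hat f(x)+u\bigr)-\inf_{z\in\mathcal Z}g\bigl(z,\hat f(x)\bigr),
\qquad \Pi(C)\coloneqq\E\,\Pi_X(C).
\end{equation}
The subtraction does not change which shape is best, and it makes ratios invariant under shifts of $g$. The premium is monotone in $C$ and nonnegative when $0\in C$.

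Call $C$ \emph{valid} if $\Prob\{\xi\in C\}\ge1-\alpha$. For $K\ge2$, let $\mathcal Q_K$ be the family of valid intersections of at most $K$ closed halfspaces, and let
\[
\OPT_K\coloneqq\inf_{Q\in\mathcal Q_K}\Pi(Q).
\]
A set $C$ achieves \emph{ratio $t$ with error $\varepsilon$} if $\Pi(C)\le t\,\OPT_K+\varepsilon$.

If $g$ is concave in $y$ and $t\ge1$, then $g(z,y+tu)\le t\,g(z,y+u)-(t-1)\inf_{z'}g(z',y)$. In that case dilation increases the premium at most proportionally:
\begin{equation}\label{eq:dilation}
\Pi(tC)\le t\,\Pi(C).
\end{equation}

Let $b_\alpha(w)\coloneqq\inf\{b:\Prob\{\ip w\xi\le b\}\ge1-\alpha\}$. Our algorithm uses the following normalization.

\begin{assumption}[Scales]\label{ass:scale}
\leavevmode
\begin{enumerate}[label=$(\alph*)$,leftmargin=*,itemsep=0pt,topsep=0pt]
\item The cost $g$ is $1$-Lipschitz in $y$, and the nominal costs are finite.
\item A number $H\ge1$ with $\Prob\{|\xi|>H\}\le\alpha/4$ is known.
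\item $b_\alpha(w)\ge|w|$ for every $w\in\R^d$.
\end{enumerate}
\end{assumption}

Condition $(c)$ says that every valid halfspace contains the unit ball. It holds after rescaling whenever the origin is interior to the intersection of all valid halfspaces. With $\bar\xi\coloneqq\xi\,\mathbf 1\{|\xi|\le H\}$, define the moment ratio
\[
\kappa_p\coloneqq\max\Bigl\{1,\ \sup_{w\ne0}\frac{(\E|\ip w{\bar\xi}|^p)^{1/p}}{b_\alpha(w)}\Bigr\}.
\]
It is never larger than $H$, and it is $O(p)$ for centered log-concave residuals.

We call the decision problem \emph{convex--concave} if $\mathcal Z$ is compact and convex, $g$ is continuous, convex in $z$ and concave in $y$, and the nominal value $\min_z g(z,y)$ is computable in polynomial time. Linear programs and convex quadratic programs over a polytope, with uncertain linear cost coefficients, are examples.

\subsection{Preliminaries: Conformal Prediction and Statistical Queries}

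Given a score $s:\R^d\to\R$ and $m$ fresh residuals, split conformal prediction returns $\{u:s(u)\le\hat r\}$. Here $\hat r$ is the $\lceil(m+1)(1-\alpha)\rceil$-th smallest of their scores, or $+\infty$ if this index exceeds $m$.

A \emph{statistical query} (SQ) algorithm with tolerance $\tau$ accesses the data distribution by choosing functions $\phi(x,y)\in[-1,1]$. For each one it receives an arbitrary number within $\tau$ of $\E\phi(X,Y)$ \citep{kearns1998,feldman2017}. Queries may be adaptive, and computation between them is unrestricted. The model captures, for example, moment methods and gradient methods that tolerate small errors in the expected gradient.

\section{Decision-Aware Learning of Polynomial Scores}\label{sec:method}

The method rests on two observations. First, the polyhedron $\{u:\max_k\ip{w_k}u\le1\}$ contains the set $\{u:\sum_k\ip{w_k}u^p\le1\}$ for even $p$, and this polynomial lies in a tractable convex family that does not depend on the unknown normals. Second, the worst-case scenarios of one robust problem give a lower bound on the premium of every member of that family, and the bound is affine in the coefficients.

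\subsection{Learnable Polynomial Conformal Set}

Fix an even degree $p\ge2$. For $u,v\in\R^d$, define
\[
\psi(v,u)\coloneqq\bigl(v,\ v\otimes u,\ \dots,\ v\otimes u^{\otimes(p/2-1)}\bigr),
\qquad
\Phi(u)\coloneqq\int_0^1(1-r)\,\psi(u,ru)\psi(u,ru)^\top dr .
\]
A symmetric matrix $\theta$ defines the polynomial $q_\theta(u)\coloneqq\ip\theta{\Phi(u)}$. The parameter space is
\[
\Theta_p\coloneqq\bigl\{\theta\succeq0:\ \tr\theta\le p^2,\ \ v^\top\nabla^2q_\theta(u)\,v=\psi(v,u)^\top\theta\,\psi(v,u)\ \text{ for all }u,v\bigr\}.
\]
Matching coefficients turns the last condition into linear equations in $\theta$. Thus $\Theta_p$ is the feasible set of a semidefinite program of size $d^{O(p)}$.

\begin{lemma}[Properties of the score family]\label{lem:family}
\leavevmode
\begin{enumerate}[label=$(\alph*)$,leftmargin=*,itemsep=0pt,topsep=0pt]
\item For $\theta\in\Theta_p$, the polynomial $q_\theta$ is convex and nonnegative, and $q_\theta(0)=0$. Moreover, $\|\theta\|_F\le p^2$ and $\|\Phi(u)\|_F\le\max\{|u|^2,|u|^p\}$.
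\item If $p_k\in\{2,4,\dots,p\}$ and $\sum_k|a_k|^{p_k}\le1$, then the finite sum $\sum_k\ip{a_k}u^{p_k}$ equals $q_\theta(u)$ for some $\theta\in\Theta_p$.
\end{enumerate}
\end{lemma}

\subsection{Proposed Algorithm}\label{sec:algo}

The learner accesses the decision problem through a \emph{$J$-scenario solver} with accuracy $\varepsilon_0$. Given a context $x$ and a compact convex set $C\ni0$, the solver returns a list $S\subseteq C$ of at most $J$ points and a number $\pi\ge0$ such that
\begin{equation}\label{eq:solver}
\Pi_x(C)-\varepsilon_0\le\pi\le\Pi_x(S\cup\{0\}).
\end{equation}
Scenario generation methods, such as column-and-constraint generation \citep{zeng2013}, end with a certificate of this form.

Fix $\eta\in(0,1/2]$ and $\varepsilon\in(0,1]$, and set
\[
\varepsilon_0\coloneqq\frac{\varepsilon}{16},\qquad
\rho\coloneqq\frac\eta J,\qquad
\beta\coloneqq\frac{\rho\alpha}{16},\qquad
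R\coloneqq\frac{4H}{\sqrt\alpha},\qquad
G\coloneqq JR^{p+1}.
\]
Our score and its working set are
\[
s_\theta(u)\coloneqq q_\theta(u)+\beta|u|^2/H^2,
\qquad
C_\theta\coloneqq\{u:s_\theta(u)\le\rho\}\subseteq R\Ball .
\]

\begin{lemma}[Scenario cut]\label{lem:cut}
Let $\theta\in\Theta_p$, and let $(S,\pi)$ be the solver's answer for $(x,C_\theta)$. The affine function $\ell(\theta')\coloneqq\pi\bigl(1-\sum_{u\in S}q_{\theta'}(u)\bigr)$ satisfies
\[
\ell(\theta)\ge(1-\eta)\pi,
\qquad
\ell(\theta')\le\Pi_x\bigl(\{q_{\theta'}\le1\}\cap R\Ball\bigr)\quad\text{for all }\theta'\in\Theta_p .
\]
\end{lemma}

The cut is nearly tight for the current set and is a lower bound for every competitor. Online linear optimization on these cuts therefore gives a global guarantee, although the premium is not convex in $\theta$.

\paragraph{Step 1: Learning the Score.}
Use three independent samples of size $n$.
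\begin{enumerate}[leftmargin=*]
\item From the first, compute $\hat\Phi\coloneqq\frac1n\sum_i\Phi(\bar\xi_i)$ and set $\hat\Theta\coloneqq\{\theta\in\Theta_p:\ip\theta{\hat\Phi}\le2\beta\}$.
\item Start at $\theta_1=0$. For each context $X_i$ of the second, obtain the solver's answer $(S_i,\pi_i)$ for $(X_i,C_{\theta_i})$ and update
\begin{equation}\label{eq:update}
\theta_{i+1}\coloneqq\operatorname{Proj}_{\hat\Theta}\Bigl(\theta_i+\frac{p^2}{G\sqrt n}\,\pi_i\sum_{u\in S_i}\Phi(u)\Bigr),
\end{equation}
where the projection is in Frobenius norm.
\item Let $\hat\theta$ be the iterate among $\theta_1,\dots,\theta_n$ with the smallest average solver value $\pi$ on the contexts of the third.
\end{enumerate}
The update raises the score at expensive scenarios, and the projection keeps it small on typical residuals.

\paragraph{Step 2: Recalibration.}
Compute the conformal threshold $\hat r$ of $s_{\hat\theta}$ on $m$ further residuals. Return $\hat C\coloneqq\{u:s_{\hat\theta}(u)\le\hat r\}$.

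\subsection{Computational Methods}

Step 1 makes $n+n^2$ solver calls and $n$ projections. Both operations are efficient for convex--concave problems.

\begin{prop}[Implementation]\label{prop:implement}
Under Assumption~\ref{ass:scale}, each projection in \eqref{eq:update} is a convex program of size $d^{O(p)}$. If the decision problem is convex--concave, then the sets $C_\theta$ have a solver with $J=1$. Both can be implemented in time polynomial in $d^p$ and in the logarithms of $H$, $J$, $1/\eta$ and the inverse accuracy.
\end{prop}

\section{Theoretical Analysis}\label{sec:theory}

We state the coverage guarantee, then the bound on decision cost, and then the two lower bounds. The proofs are in Appendix~\ref{app:theory}.

\subsection{Statistical Validity of the Recalibrated Set}

Coverage follows from the standard split conformal argument and does not use Assumption~\ref{ass:scale}.

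\begin{lemma}[Validity]\label{lem:valid}
For every distribution, a new observation satisfies $\Prob\{Y\in\hat f(X)+\hat C\}\ge1-\alpha$.
\end{lemma}

\subsection{Suboptimality of the Prescribed Decisions}

\begin{theorem}[Competing with Every Polyhedron]\label{thm:main}
Suppose Assumption~\ref{ass:scale} holds and a $J$-scenario solver is available. Let $\delta\in(0,1)$ and, for a sufficiently large absolute constant $c_0$, let
\[
n\ge c_0\Bigl(\frac{p^2G}{\beta\varepsilon}\Bigr)^2\log\frac2{\varepsilon\delta},
\qquad
m\ge\frac{24}\alpha\log\frac5\delta .
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
\Pi(\hat C)\le\frac1{1-\eta}\inf\Bigl\{\Pi(\{q_\theta\le1\}):\ \theta\in\Theta_p,\ \E q_\theta(\bar\xi)\le\beta\Bigr\}+\varepsilon .
\end{equation}
On the same event, for every $K$ and every $Q\in\mathcal Q_K$,
\begin{equation}\label{eq:poly}
\Pi(\hat C)\le\frac{\Pi(t_pQ)}{1-\eta}+\varepsilon,
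\qquad
t_p\coloneqq\kappa_p\Bigl(\frac{16JK}{\eta\alpha}\Bigr)^{1/p}.
\end{equation}
\end{theorem}

The algorithm does not need to know $K$ or $\kappa_p$. The theorem requires no density and no convexity of $g$ or $\mathcal Z$. When $g$ is concave in $y$, inequality \eqref{eq:dilation} turns the dilation in \eqref{eq:poly} into a ratio.

\begin{corollary}[Time Versus Conservatism]\label{cor:main}
Suppose the decision problem is convex--concave and $g$ is $1$-Lipschitz in $y$. Suppose $\xi$ is centered, with covariance between $I/2$ and $2I$. After a constant rescaling of the outcomes, the algorithm runs in time $d^{O(p)}\poly(1/\varepsilon,\log(2/\delta))$. With probability at least $1-\delta$, it achieves the following ratios with error $\varepsilon$.
\begin{enumerate}[label=$(\alph*)$,leftmargin=*,itemsep=0pt]
\item If $\xi$ is log-concave, the ratio is $O(pK^{1/p})$. In particular, it is $O(\log K)$ for $p$ of order $\log K$.
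\item If $\xi$ is Gaussian, any ratio $t\ge t_0$ is achieved with $p=O(1+\log K/\log t)$, where $t_0$ depends only on $\alpha$.
\end{enumerate}
\end{corollary}

A nonsingular covariance can be brought into the stated range by whitening with a preliminary sample. The Lipschitz constant is then measured in the whitened coordinates.

\begin{remark}[Ratios close to one]
Suppose $Q=-Q$ contains the support of $\xi$, as in classical RO. The proof of \eqref{eq:poly} then holds with $1$ in place of $\kappa_p$. Against such polyhedra, degree $p=O(\eta^{-1}\log(JK/\eta))$ gives dilation $1+\eta$ under Assumption~\ref{ass:scale} alone.
\end{remark}

\subsection{Hardness of Optimizing the Facets}

The set $\hat C$ is not a $K$-facet polyhedron. The next theorem shows that leaving this class is necessary, even with a constant factor more facets and a relaxed coverage requirement.

\begin{theorem}[Hardness Under a Facet Budget]\label{thm:proper}
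Fix $\gamma\in(0,1/2)$ and an integer $\Gamma\ge1$, and let $K=4d$. Consider instances in which $\xi\sim N(0,I_d)$ is independent of $X$, the context $X$ is uniform on a given list, $\mathcal Z$ is a probability simplex, and $g$ is bilinear and $1$-Lipschitz in $y$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time algorithm that, on every such instance and with probability at least $2/3$, returns an intersection $Q$ of at most $\Gamma K$ halfspaces with
\[
\Prob\{\xi\in Q\}\ge2/3
\qquad\text{and}\qquad
\Pi(Q)\le d^{1/2-\gamma}\,\OPT_K+1 .
\]
\end{theorem}

The exponent $1/2$ is sharp. The box $[-b,b]^d$ with $b=\sqrt{2\log(2d/\alpha)}$ is valid, and every $Q\in\mathcal Q_K$ contains $\frac23\Ball$. Hence the box lies in $\frac32b\sqrt d\,Q$, and by \eqref{eq:dilation} it has ratio $O(\sqrt{d\log d})$. On the same instances, Corollary~\ref{cor:main} achieves ratio $O(d^\gamma)$ in polynomial time. Since the distribution is given to the algorithm, more data cannot remove the obstruction in Theorem~\ref{thm:proper}.

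\subsection{Optimality of the Running Time}

Our last result allows the learner to return any closed convex shape, in any representation.

\begin{theorem}[Statistical Query Complexity]\label{thm:sq}
There is a constant $c>0$ such that the following holds for all sufficiently large $d$, all $4d\le K\le e^{d^c}$ and all $t_0\le t\le d^c$, where $t_0\ge2$ is as in Corollary~\ref{cor:main}. Let $\xi\sim N(0,I_d)$ be independent of $X$.
\begin{enumerate}[label=$(\alph*)$,leftmargin=*,itemsep=0pt]
\item For every convex--concave problem with $g$ $1$-Lipschitz in $y$, an SQ algorithm returns a valid convex set with $\Pi\le t\,\OPT_K+1$. It uses $d^{O(\log K/\log t)}$ queries of tolerance $d^{-O(\log K/\log t)}$.
\item There are a box $\mathcal Z\subseteq\Ball$ and a predictor $\hat f$ such that, for $g(z,y)=\ip zy$, the following holds. Suppose an SQ algorithm returns, for every law of $X$ and with probability at least $2/3$, a closed convex set $C$ with $\Prob\{\xi\in C\}\ge1/2$ and $\Pi(C)\le t\,\OPT_K+1$. Then it makes more than $d^{c\log K/\log t}$ queries or uses tolerance below $d^{-c\log K/\log t}$.
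\end{enumerate}
\end{theorem}

In part $(b)$ the residual law is known. The difficulty lies entirely in finding a small set of directions that generates the decisions of future contexts.

\section{Conclusion and Discussion}

For Gaussian residuals, fitting $O(d)$ facets in polynomial time cannot guarantee much more than a decision-agnostic box, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Polynomial scores reduce the ratio to any small power of $d$ in polynomial time and to a constant in quasi-polynomial time. Their running-time exponent is optimal, up to a constant, among SQ algorithms.

The results have several limits. The constant $t_0$ is not close to one, and for general log-concave residuals our best ratio is logarithmic. The semidefinite programs grow quickly with $p$, and we have not evaluated the method numerically. Theorem~\ref{thm:proper} does not exclude polyhedra with $K^{O(1)}$ facets. Finally, both lower bounds concern one shape shared across contexts, as in \citet{chen2026}. They do not apply when the shape is redesigned for each context.

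\appendix

\section{Extended Related Work}\label{app:related}

\citet{kiyani2025} and \citet{wangdobriban2026} characterize decision-optimal prediction sets that may vary freely with the context. Sharing a shape couples the decisions across contexts, and both of our lower bounds use this coupling. \citet{bach2025} obtains convex losses for set prediction when the size of a set is submodular. Our scenario cut has a similar purpose but does not require submodularity.

Approximating a norm by a polynomial is classical \citep{barvinok2003}. Convexity certificates of the kind defining $\Theta_p$, known as sos-convexity, are used by \citet{magnani2005} and \citet{ahmadi2019}. \citet{hazan2016} use sum-of-squares relaxations to compete with an unknown dictionary without recovering it, which is close in spirit to competing with unknown facet normals. Update \eqref{eq:update} is online gradient descent \citep{zinkevich2003}, followed by an online-to-batch conversion \citep{cesa2004}. The Gaussian refinement adapts the chaining construction behind Talagrand's convex hull theorem \citep{talagrand2021}.

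That a larger output class can make learning easier goes back to \citet{pitt1988}, and hardness of separation by few hyperplanes to \citet{megiddo1988}. Theorem~\ref{thm:proper} needs a different reduction, because its facet budget is large enough to hold a box and its gap is polynomial. The reduction uses maximal-volume submatrices \citep{goreinov1997} and Maurey's sampling argument \citep{pisier1981}. The proof of Theorem~\ref{thm:sq} combines the Fourier method of \citet{blum1994} with Gilbert--Varshamov codes.

\section{Proofs in Section~\ref{sec:method}}

\subsection{Proof of Lemma~\ref{lem:family}}

\begin{proof}
$(a)$ Both $\theta$ and $\Phi(u)$ are positive semidefinite, so $q_\theta\ge0$, and $\Phi(0)=0$. The Hessian identity gives convexity. The Frobenius norm of a positive semidefinite matrix is at most its trace, and
\[
\tr\Phi(u)=\sum_{l=1}^{p/2}\frac{|u|^{2l}}{2l(2l-1)}\le\max\{|u|^2,|u|^p\}.
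\]

$(b)$ Consider one term $\ip au^j$. Let $h$ equal $a^{\otimes j/2}$ in block $j/2$ and zero elsewhere, so that $\ip h{\psi(v,u)}=\ip av\ip au^{j/2-1}$. For $\theta=j(j-1)hh^\top$,
\[
q_\theta(u)=j(j-1)\ip au^j\int_0^1(1-r)r^{j-2}dr=\ip au^j .
\]
The Hessian identity holds by differentiation, and $\tr\theta\le p^2|a|^j$. Sum these matrices over the terms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
Since $S\subseteq C_\theta$, we have $\sum_{u\in S}q_\theta(u)\le J\rho=\eta$. This gives the first inequality.

For the second, let $C'=\{q_{\theta'}\le1\}\cap R\Ball$, which contains $0$. If some $u\in S$ has $q_{\theta'}(u)>1$, then nonnegativity of $q_{\theta'}$ gives $\ell(\theta')\le0\le\Pi_x(C')$. Otherwise $S\cup\{0\}\subseteq C'$, and \eqref{eq:solver} gives $\ell(\theta')\le\pi\le\Pi_x(S\cup\{0\})\le\Pi_x(C')$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:implement}}

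\begin{proof}
The ellipsoid method optimizes a convex function over a convex body in time polynomial in the dimension and in the logarithms of the outer radius, inverse inner radius and inverse accuracy \citep{gls1988}. It suffices to exhibit such radii.

The set $\hat\Theta$ has outer radius $p^2$. The identity
\[
v^\top\nabla^2(|u|^{2l})\,v=2l\,|u|^{2l-2}|v|^2+4l(l-1)|u|^{2l-4}\ip uv^2
\]
shows that $\sum_{l\le p/2}|u|^{2l}$ is represented by a matrix $\theta^\circ\succeq2I$ of trace $d^{O(p)}$ that satisfies the linear equations of $\Theta_p$. Also $\|\hat\Phi\|_F\le H^p$. Within the subspace defined by those equations, $\hat\Theta$ therefore contains a ball of radius $\beta(dH)^{-O(p)}$ around a small multiple of $\theta^\circ$.

For a convex--concave problem, let $V_x(u)=\min_zg(z,\hat f(x)+u)$. This function is concave and $1$-Lipschitz. By the minimax theorem, every nonempty convex set $C$ satisfies
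\begin{equation}\label{eq:minimax}
\Pi_x(C)=\sup_{u\in C}V_x(u)-V_x(0).
\end{equation}
By Lemma~\ref{lem:family}, $C_\theta$ lies between the balls of radii $\sqrt{\rho/(1+p^2)}$ and $R$. Compute an $\varepsilon_0$-maximizer $u\in C_\theta$ of $V_x$, and return $S=\{u\}$ and $\pi=\max\{0,V_x(u)-V_x(0)\}$. These satisfy \eqref{eq:solver}.
\end{proof}

Below we treat projections as exact. Exponentially small projection errors are absorbed by the slack in $\varepsilon$.

\section{Proofs in Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Lemma~\ref{lem:valid}}

\begin{proof}
Condition on the data of Step 1. The $m$ calibration scores and the test score are exchangeable. With ties broken at random, the rank of the test score is uniform on $\{1,\dots,m+1\}$. The test point is covered whenever this rank is at most $\lceil(m+1)(1-\alpha)\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

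\begin{proof}
Let $\Pi^\star$ be the infimum in \eqref{eq:oracle}, which we may assume finite. Fix a feasible $\theta^\star$ that attains it within $\varepsilon_0$. Put $C^\star=\{q_{\theta^\star}\le1\}\cap R\Ball$ and $C_i=C_{\theta_i}$. By Assumption~\ref{ass:scale}$(a)$, the premia of these sets lie in $[0,R]$ at every context.

\paragraph{Concentration.}
For the stated $n$, each of the following events has probability at least $1-\delta/5$:
\begin{enumerate}[label=(E\arabic*),leftmargin=*,itemsep=0pt]
\item $\|\hat\Phi-\E\Phi(\bar\xi)\|_F\le\beta/p^2$;
\item $\frac1n\sum_i\Pi(C_i)\le\frac1n\sum_i\Pi_{X_i}(C_i)+\varepsilon_0$;
\item $\frac1n\sum_i\Pi_{X_i}(C^\star)\le\Pi(C^\star)+\varepsilon_0$;
\item for every $i$, the average premium of $C_i$ on the third sample is within $\varepsilon_0$ of $\Pi(C_i)$.
\end{enumerate}
For (E1), the summands have norm at most $H^p$, so the deviation has mean at most $H^p/\sqrt n$, and the bounded differences inequality applies. Event (E2) follows from Azuma's inequality, since $C_i$ is determined before $X_i$ is drawn. Events (E3) and (E4) follow from Hoeffding's inequality, with a union bound over the $n$ iterates for (E4).

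On (E1), we have $\theta^\star\in\hat\Theta$, and every $\theta\in\hat\Theta$ satisfies $\E q_\theta(\bar\xi)\le3\beta$.

\paragraph{Learning error.}
Let $\ell_i$ be the cut of Lemma~\ref{lem:cut} in round $i$. Its gradient is $-\pi_i\sum_{u\in S_i}\Phi(u)$, which has norm at most $R\cdot JR^p=G$. Write $\mu=p^2/(G\sqrt n)$. Since projection is nonexpansive,
\[
\|\theta_{i+1}-\theta^\star\|_F^2\le\|\theta_i-\theta^\star\|_F^2-2\mu\bigl(\ell_i(\theta_i)-\ell_i(\theta^\star)\bigr)+\mu^2G^2 .
\]
Summing over $i$ and using $\|\theta^\star\|_F\le p^2$ gives
\[
\frac1n\sum_i\bigl(\ell_i(\theta_i)-\ell_i(\theta^\star)\bigr)\le\frac{p^2G}{\sqrt n}\le\varepsilon_0 .
\]
By Lemma~\ref{lem:cut} and (E3),
\[
\frac{1-\eta}n\sum_i\pi_i\le\frac1n\sum_i\Pi_{X_i}(C^\star)+\varepsilon_0\le\Pi^\star+3\varepsilon_0 .
\]
By \eqref{eq:solver} and (E2), $\min_i\Pi(C_i)\le\frac1n\sum_i\pi_i+2\varepsilon_0$. By \eqref{eq:solver} and (E4), the selection of $\hat\theta$ loses at most $3\varepsilon_0$. Since $\eta\le1/2$, we obtain
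\[
\Pi(C_{\hat\theta})\le\frac{\Pi^\star}{1-\eta}+11\varepsilon_0 .
\]

\paragraph{Calibration.}
Condition on the data of Step 1. On (E1) we have $\E s_{\hat\theta}(\bar\xi)\le4\beta$, so Markov's inequality gives
\begin{equation}\label{eq:working}
\Prob\{\xi\notin C_{\hat\theta}\}\le\Prob\{|\xi|>H\}+4\beta/\rho\le\alpha/2 .
\end{equation}
We have $\hat r\le\rho$ unless more than $m-\lceil(m+1)(1-\alpha)\rceil\ge\alpha m-2\ge3\alpha m/4$ calibration scores exceed $\rho$. By Chernoff's bound this has probability at most $e^{-\alpha m/24}\le\delta/5$. When $\hat r\le\rho$, we have $\hat C\subseteq C_{\hat\theta}$, and \eqref{eq:oracle} follows.

\paragraph{Comparison with a polyhedron.}
Let $Q\in\mathcal Q_K$. Each of its halfspaces is valid, so by Assumption~\ref{ass:scale}$(c)$ we can write
\begin{equation}\label{eq:normals}
Q=\{u:\ip{w_k}u\le1\text{ for all }k\},\qquad |w_k|\le b_\alpha(w_k)\le1 .
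\end{equation}
Thus $\E\ip{w_k}{\bar\xi}^p\le\kappa_p^p$. Let $q(u)=\sum_k\ip{w_k/t_p}u^p$. Since $t_p^p=\kappa_p^pK/\beta$, we have $\E q(\bar\xi)\le\beta$ and $\sum_k|w_k/t_p|^p\le1$. By Lemma~\ref{lem:family}$(b)$, $q$ is feasible in \eqref{eq:oracle}. Finally $\{q\le1\}\subseteq t_pQ$, which proves \eqref{eq:poly}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Multiply the outcomes by $15$. In the new coordinates $g$ is still $1$-Lipschitz, and $\sigma(w)\coloneqq(\E\ip w\xi^2)^{1/2}\ge10|w|$.

A centered log-concave variable $W$ of unit variance satisfies $\Prob\{W\ge0\}\ge1/e$, has density at most $1$, and obeys $\Prob\{|W|>r\}\le e^{1-r}$ \citep[Section~5]{lovasz2007}. The first two facts give $\Prob\{W>1/10\}>1/4$, so $b_\alpha(w)\ge\sigma(w)/10\ge|w|$. The third then gives $\kappa_p=O(p)$. By Markov's inequality we can take $H=O(\sqrt d)$.

Take $J=1$ and $\eta=1/2$, so that $\beta=\alpha/32$. The running time follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:implement}. Part $(a)$ follows from \eqref{eq:poly} and \eqref{eq:dilation}.

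For $(b)$ we construct a better competitor in \eqref{eq:oracle}. Write $Q\in\mathcal Q_K$ as in \eqref{eq:normals}. The upper quartile of $N(0,1)$ exceeds $2/3$, so $\sigma(w_k)\le3/2$. Let $T$ consist of $0$ and the $w_k$, and let $F=\max_{w\in T}\ip w\xi$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}F\le9/4$. Together with $\Prob\{F\le1\}\ge3/4$, this yields $\E F\le1+\sqrt3$.

The majorizing measure theorem \citep[Theorem~2.10.1]{talagrand2021} provides subsets $T_l\subseteq T$ with $|T_0|=1$ and $|T_l|\le2^{2^l}$ such that
\[
\sup_{w\in T}\sum_{l\ge0}2^{l/2}\min_{w'\in T_l}\sigma(w-w')=O(\E F)=O(1).
\]
Replacing $T_0$ by $\{0\}$ adds at most $3/2$ to this bound. Let $l^*\ge1$ be the least index with $2^{2^{l^*}}\ge K+1$, and replace $T_{l^*}$ by $T$. By minimality, $4^{2^{l^*}}\le K^4$.

Let $U_l$ be the set of nonzero differences between a point of $T_l$ and a point of $T_{l-1}$, each scaled to have $\sigma=1$. Then $|U_l|\le4^{2^l}$. For $\tau\ge8$, put $p_l=\min\{2^l,p\}$ and
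\[
q(u)=\sum_{l=1}^{l^*}\sum_{a\in U_l}\Bigl(\frac{\ip au}{\tau2^{l/2}}\Bigr)^{p_l}.
\]
A standard Gaussian has $p_l$-th moment at most $p_l^{p_l/2}$, and $|a|\le\sigma(a)=1$. Hence both $\E q(\bar\xi)$ and the coefficient sum in Lemma~\ref{lem:family}$(b)$ are at most
\[
\sum_{l=1}^{l^*}4^{2^l}\tau^{-p_l}\le\sum_{l\ge1}(4/\tau)^{2^l}+2K^4\tau^{-p}\le\frac{34}{\tau^2},
\qquad\text{provided } p\ge2+\frac{4\log K}{\log\tau}.
\]
For $\tau\ge\sqrt{34/\beta}$, the polynomial $q$ is therefore feasible in \eqref{eq:oracle}.

Suppose $q(u)\le1$. Then $|\ip au|\le\tau2^{l/2}$ for every $a\in U_l$. For $w\in T$, let $w^{(l)}$ be a point of $T_l$ nearest to $w$ in the norm $\sigma$. Telescoping gives
\[
\ip wu\le\tau\sum_{l=1}^{l^*}2^{l/2}\,\sigma\bigl(w^{(l)}-w^{(l-1)}\bigr)\le c_1\tau
\]
for an absolute constant $c_1\ge1$. Thus $\{q\le1\}\subseteq c_1\tau Q$, and \eqref{eq:oracle} and \eqref{eq:dilation} give ratio $2c_1\tau$. Take $\tau=t/(2c_1)$, and take $t_0$ large enough that $\tau\ge\max\{\sqrt t,\sqrt{34/\beta}\}$ for all $t\ge t_0$.
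\end{proof}

\subsection{Proof of Theorem~\ref{thm:proper}}

In this subsection $n$ is the size of a hitting set instance. The input consists of nonempty sets $F_1,\dots,F_n\subseteq[n]$ and an integer $1\le k\le n$. For every fixed $\Gamma$, it is NP-hard to distinguish the following two cases \citep{bellare1993}:
\begin{itemize}[itemsep=0pt]
\item[] \textsc{Yes}: some set of $k$ elements meets every $F_i$;
\item[] \textsc{No}: every set that meets all the $F_i$ has at least $(\Gamma+1)k$ elements.
\end{itemize}
Padding makes the numbers of sets and elements equal, and as large as needed. We first show that a large hitting number forces large rank, in a robust sense.

\begin{lemma}[Hitting sets and singular values]\label{lem:rank}
Suppose every hitting set has at least $h$ elements. Let $Z\in\R^{n\times n}$ have as its $i$-th row a probability vector $z_i$ supported on $F_i$. Then at least $h$ singular values of $Z$ are at least $n^{-3/2}$.
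\end{lemma}

\begin{proof}
Otherwise there is an $n\times(n-h+1)$ matrix $U$ with orthonormal columns such that $\|ZU\|<n^{-3/2}$. Choose a set $I$ of $n-h+1$ rows that maximizes $|\det U_I|$. By Cramer's rule, all entries of $UU_I^{-1}$ lie in $[-1,1]$. Hence $\|U_I^{-1}\|=\|UU_I^{-1}\|\le n$. The complement of $I$ has $h-1$ elements, so it misses some $F_i$. Then $z_i$ is supported on $I$, and
\[
n^{-1/2}\le|z_i|\le|z_i^\top U|\,\|U_I^{-1}\|<n^{-1/2},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
We embed many copies of the instance in $\R^d$ at random, and show that the learner cannot save facets by sharing them between copies.

\paragraph{The instance.}
Let $d$ be the least multiple of $k$ with $d\ge n^{4/\gamma}$. Put $K=4d$ and $M=K/k$, which is even. Take $M$ disjoint copies of the hitting set instance. The contexts $x$ are the $nM$ copied sets, which we denote by $F_x$. The decision set $\mathcal Z$ is the simplex on the $nM$ copied elements.

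Draw $A\in\R^{nM\times d}$ with independent $N(0,1/d)$ entries and rows $a_v$. Since $n\le d^{1/8}$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:gram}
\bigl|\ip{a_v}{a_{v'}}-\mathbf 1\{v=v'\}\bigr|\le\frac1{10n}\qquad\text{for all }v,v'.
\end{equation}
The reduction rejects if \eqref{eq:gram} fails. Let $g(z,y)=\frac12z^\top Ay$, which is $1$-Lipschitz in $y$. All costs and premia below are doubled, to remove the factor $\frac12$.

Let $\hat f(x)$ be the vector in $\operatorname{span}\{a_v:v\in F_x\}$ with $\ip{a_v}{\hat f(x)}=-d$ for every $v\in F_x$. By \eqref{eq:gram}, its coefficients in this basis are at most $10d/9$ in absolute value. Hence $|\ip{a_v}{\hat f(x)}|\le d/9$ for $v\notin F_x$, and the nominal cost is $-d$. With $h_Q$ the support function of $Q$,
\begin{equation}\label{eq:forced}
\Pi_x(Q)\ge\min_{z\in\mathcal Z}\Bigl\{\frac d2\sum_{v\notin F_x}z_v+h_Q(A^\top z)\Bigr\}.
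\end{equation}

Let $b=2\sqrt{\log(K/\alpha)}$ and $T_0=d^{1/2-\gamma}b+2$. Run the supposed algorithm. Accept if its output can be written as $Q=\{u:Wu\le\mathbf 1\}$, where $W$ has at most $\Gamma K$ rows, each of norm at most $3$, and if $\Pi(Q)\le T_0$. Linear programming performs this test in polynomial time.

\paragraph{The \textsc{Yes} case.}
Take the $K$ halfspaces $\ip{a_v}u\le b$, where $v$ ranges over the copies of a hitting set of size $k$. Each is violated with probability at most $e^{-b^2/4}=\alpha/K$, so their intersection is valid. In context $x$, putting all weight on a hitting element of $F_x$ gives premium at most $b$. Thus $\OPT_K\le b$.

A halfspace of Gaussian measure at least $2/3$ contains $\frac13\Ball$. A successful output therefore passes the test, and the reduction accepts with probability at least $2/3-o(1)$.

\paragraph{The \textsc{No} case: a short certificate.}
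Suppose \eqref{eq:gram} holds and some $Q$ passes the test. Pad $W$ with zero rows so that it has exactly $\Gamma K$ rows. Put $T=2nT_0$. By Markov's inequality, at most $M/2$ contexts have $\Pi_x(Q)>T$.

Fix any other context $x$. Since $h_Q\ge0$, inequality \eqref{eq:forced} and linear programming duality give $z\in\mathcal Z$ and $\lambda\ge0$ with
\[
\sum_{v\notin F_x}z_v\le\frac{2T}d,\qquad A^\top z=W^\top\lambda,\qquad\|\lambda\|_1\le T .
\]
Let $\tilde z$ be $z$ conditioned on $F_x$. Since $|a_v|\le2$, we have $|A^\top(z-\tilde z)|\le8T/d$.

Set $s=\lceil(40n^2T)^2\rceil$. The average of $s$ independent copies of a random vector of norm at most $r$ is within $r/\sqrt s$ of its mean in root mean square. So there is an average $\hat z_x$ of $s$ coordinate vectors indexed by $F_x$ with $|A^\top(\hat z_x-\tilde z)|\le2/\sqrt s$. Likewise there is a vector $\hat\lambda_x$, equal to $T/s$ times a sum of at most $s$ coordinate vectors, with $|W^\top(\hat\lambda_x-\lambda)|\le3T/\sqrt s$. For large $n$,
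\[
|A^\top\hat z_x-W^\top\hat\lambda_x|\le\frac{8T}d+\frac{5T}{\sqrt s}\le\frac1{4n^2}.
\]

Stack these vectors as the rows of matrices $\hat Z$ and $\hat\Lambda$, using zero rows for the excluded contexts. Let $P$ be the orthogonal projection onto the orthogonal complement of the column space of $\hat\Lambda$. Then
\begin{equation}\label{eq:small}
\|P\hat ZA\|_F^2=\|P(\hat ZA-\hat\Lambda W)\|_F^2\le\frac{nM}{16n^4}=\frac M{16n^3}.
\end{equation}
The left side no longer involves $W$. The pair $(\hat Z,\hat\Lambda)$ belongs to a family that does not depend on $A$ and has $\exp(O(nMs\log d))$ members. Since $s=O(n^6d^{1-2\gamma}\log d)$ and $n\le d^{\gamma/4}$, this number is $e^{o(dM)}$.

\paragraph{The \textsc{No} case: no certificate exists.}
Fix a pair in this family. Fill the zero rows of $\hat Z$ with probability vectors on the corresponding sets, and call the result $Z'$. It is block diagonal with $M$ blocks. By Lemma~\ref{lem:rank}, at least $(\Gamma+1)kM$ of its singular values are at least $n^{-3/2}$. The matrix $P\hat Z-Z'$ has rank at most $\Gamma kM+M/2$. By Weyl's inequality, at least $kM-M/2\ge M/2$ singular values of $P\hat Z$ are at least $n^{-3/2}$.

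By rotational invariance, $\|P\hat ZA\|_F^2$ stochastically dominates $\chi^2_\nu/(n^3d)$, where $\nu=dM/2$. Chernoff's bound gives $\Prob\{\chi^2_\nu\le\nu/7\}\le(e^{6/7}/7)^{\nu/2}\le e^{-dM/4}$. A union bound shows that, with probability $1-o(1)$, every pair in the family has $\|P\hat ZA\|_F^2\ge M/(14n^3)$. This contradicts \eqref{eq:small}. The reduction therefore accepts with probability $o(1)$.

Rounding $A$ and the thresholds to polynomially many bits does not affect the argument, because \eqref{eq:gram} holds with high probability even with half its margin, and the constants $1/14$ and $1/16$ leave a gap. Repetition amplifies the success probability, so $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

\begin{proof}[Proof of part $(a)$]
Use the parameters of Corollary~\ref{cor:main}$(b)$ with $\varepsilon=1$, and the deterministic solver of Proposition~\ref{prop:implement}. Estimate $\E\Phi(\bar\xi)$ entrywise, accurately enough for (E1). In round $i$, replace the cut $\ell_i$ by its expectation over $X$. Both inequalities of Lemma~\ref{lem:cut} survive taking expectations. Estimate the gradient entrywise to Frobenius error $\varepsilon_0/(2p^2)$, which adds at most $\varepsilon_0$ to the average regret. Select an iterate with one further query per iterate.

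All queried functions are bounded by $d^{O(p)}$, so $d^{O(p)}$ queries of tolerance $d^{-O(p)}$ suffice. The analysis of the learning error in Theorem~\ref{thm:main} applies. Return $C_{\hat\theta}$, which is valid by \eqref{eq:working}. In the stated range, $p=O(\log K/\log t)$.
\end{proof}

\begin{proof}[Proof of part $(b)$]
Let $N=\lfloor\sqrt d\rfloor$, and identify $\R^N$ with the first $N$ coordinates of $\R^d$. Take contexts $x\in\{\pm1\}^N$, the predictor $\hat f(x)=-x$, and $\mathcal Z=[-N^{-1/2},N^{-1/2}]^N$. The nominal cost is $-\sqrt N$. We construct context laws that admit a cheap polyhedron but look uniform to an SQ algorithm.

\paragraph{Uniform contexts are expensive.}
Let $C$ be closed and convex with $\Prob\{\xi\in C\}\ge1/2$. Then $0\in C$, since otherwise $C$ would lie in a halfspace of measure less than $1/2$. Let $C'$ be the projection of $C$ onto $\R^N$. By \eqref{eq:minimax},
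\[
\Pi_x(C)=\sqrt N-N^{-1/2}\inf_{u\in C'}\|x-u\|_1 .
\]
This lies in $[0,\sqrt N]$ and is at least $\sqrt N-\dist(x,C')$.

Realize a uniform context as the sign vector of the first $N$ coordinates of a standard Gaussian $\zeta\in\R^d$. We have $\E(|\zeta_1|-1)^2=2-2\sqrt{2/\pi}<0.64^2$. Also $\dist(\zeta,C)$ has variance at most $1$ and vanishes with probability at least $1/2$, so its mean is at most $\sqrt2$. For large $d$, the triangle inequality gives
\begin{equation}\label{eq:null}
\E_{\rm unif}\,\Pi_X(C)\ge0.36\sqrt N-\sqrt2\ge\sqrt N/3 .
\end{equation}

\paragraph{Planted contexts.}
Put
\[
k=\Bigl\lfloor\frac{\log_2K}4\Bigr\rfloor,\qquad
L=\Bigl\lceil1800\,t^2\log\frac K\alpha\Bigr\rceil,\qquad
B=\Bigl\lceil\frac{2N}L\Bigr\rceil,\qquad
j=\Bigl\lfloor\frac{c_2k}{\log t}\Bigr\rfloor .
\]
Since $L=O(t^2k)$, a small enough constant $c_2$ ensures $2j\le k$ and $(eL/2j)^{2j}<2^k$. Now choose $c\le1/10$ small in terms of $c_2$. For large $d$, the assumed ranges of $K$ and $t$ give
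\[
L\le N,\qquad B\le\frac{3N}L,\qquad \max\Bigl\{1,\frac{12c\log K}{\log t}\Bigr\}\le j\le d^{1/10}.
\]

Choose $v_1,\dots,v_L\in\mathbb F_2^k$ greedily, so that none is a sum of fewer than $2j$ earlier vectors, the empty sum included. This is possible because there are at most $(eL/2j)^{2j}<2^k$ such sums. Then no nonempty subfamily of at most $2j$ vectors sums to zero.

A planted law is indexed by signs $\sigma\in\{\pm1\}^N$ and an injection $\iota:[N]\to[B]\times[L]$, written $\iota(i)=(b(i),l(i))$. To sample from it, draw independent uniform $\omega_1,\dots,\omega_B\in\mathbb F_2^k$ and set
\[
X_i^\circ=\sigma_i(-1)^{\ip{v_{l(i)}}{\omega_{b(i)}}}.
\]
Obtain $X$ by flipping each coordinate of $X^\circ$ independently with probability $\nu=1/(100t)$. (The flips are not needed for the proof. They remove the exact parity relations that Gaussian elimination could find.)

\paragraph{Planted contexts are cheap.}
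For $b\in[B]$ and $\omega\in\mathbb F_2^k$, let $w_{b,\omega}$ have entries $\sigma_i(-1)^{\ip{v_{l(i)}}\omega}$ where $b(i)=b$, and zeros elsewhere. Its norm is at most $\sqrt L$. With $h=\sqrt{2L\log(K/\alpha)}$, define
\[
Q=\{u:\ \ip{w_{b,\omega}}u\le h\text{ for all }b,\omega,\ \ \|u\|_\infty\le h\}.
\]
This uses $B2^k+2d\le\sqrt d\,K^{1/4}+K/2\le K$ halfspaces. Each is violated with probability at most $\alpha/K$, so $Q\in\mathcal Q_K$. Since $X^\circ=\sum_bw_{b,\omega_b}$, the decision $X^\circ/\sqrt N$ shows that
\begin{equation}\label{eq:planted}
\OPT_K\le\Pi(Q)\le2\nu\sqrt N+\frac{Bh}{\sqrt N}\le\Bigl(\frac1{50}+\frac1{10}\Bigr)\frac{\sqrt N}t\le\frac{\sqrt N}{8t}.
\end{equation}

\paragraph{Planted contexts look uniform.}
Let $\mathcal N$ be the family of sets $D\subseteq[B]\times[L]$ such that $\sum_{l:(b,l)\in D}v_l=0$ for every $b$. This family is closed under symmetric differences, and each nonempty member has more than $2j$ elements. For $S\subseteq[N]$,
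\begin{equation}\label{eq:fourier}
\E_{\iota,\sigma}\prod_{i\in S}X_i=(1-2\nu)^{|S|}\,\mathbf 1\{\iota(S)\in\mathcal N\}\prod_{i\in S}\sigma_i ,
\end{equation}
where $\E_{\iota,\sigma}$ denotes expectation under the planted law.

Now draw $\iota$ and $\sigma$ uniformly and independently. We claim that every nonempty $S$ satisfies
\begin{equation}\label{eq:rare}
\Prob\{\iota(S)\in\mathcal N\}\le\binom Nj^{-1}\le(j/N)^j\le d^{-j/3}.
\end{equation}
If $|S|\le2j$, the probability is zero. Otherwise, condition on the images of all but $j$ elements of $S$. The remaining images form a uniform $j$-subset of at least $N$ unused labels. At most one such subset completes a member of $\mathcal N$, because two different completions would have a nonempty symmetric difference of size at most $2j$. This proves the claim.

Let $\phi:\{\pm1\}^N\to[-1,1]$ have Fourier coefficients $\hat\phi(S)$. Averaging over $\sigma$ removes the cross terms, so \eqref{eq:fourier}, \eqref{eq:rare} and Parseval's identity give
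\begin{equation}\label{eq:variance}
\E\bigl[(\E_{\iota,\sigma}\phi-\E_{\rm unif}\,\phi)^2\bigr]\le\sum_{S\ne\emptyset}\hat\phi(S)^2\,\Prob\{\iota(S)\in\mathcal N\}\le d^{-j/3}.
\end{equation}
The same bound holds for a query of $(X,Y)$, after integrating out the independent residual.

\paragraph{Combining the bounds.}
Suppose an algorithm makes at most $d^{j/12}$ queries, each of tolerance at least $d^{-j/12}$. Fix its random bits, and run it with the exact answers of the uniform law. The resulting queries and output $C$ do not depend on $(\iota,\sigma)$. By \eqref{eq:variance}, Chebyshev's inequality and a union bound, all these answers are admissible for the planted law, except with probability $d^{-j/12}$.

If $C$ is not a closed convex set of coverage at least $1/2$, the algorithm has failed. Otherwise, apply \eqref{eq:variance} to $\phi(x)=\Pi_x(C)/\sqrt N$. By \eqref{eq:null} and \eqref{eq:planted}, except with probability $144\,d^{-j/3}$, the planted law has
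\[
\Pi(C)\ge\frac{\sqrt N}4>\frac{\sqrt N}8+1\ge t\,\OPT_K+1 .
\]
Averaging over the random bits, there is a planted law on which the algorithm succeeds with probability $o(1)$, against the oracle that returns the uniform answer whenever it is admissible. Since $j/12\ge c\log K/\log t$, this proves part $(b)$.
\end{proof}

\end{document}
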